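\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Resolution limits for the stochastic leverage effect in high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the correlation between returns and volatility can fluctuate and still be measured from $n$ noisy prices in a fixed time window. The model is continuous and non-degenerate, with a correlation bounded away from $\pm1$. With noise of fixed size, volatility movements are resolved up to the frequency $N=n^{1/4}$. An exogenous correlation can be measured far beyond it: if its mean squared increments grow at rate $\lambda$, its time-averaged moment of order $k\ge2$ is consistently estimable if and only if $\lambda=o(N^{k/(k-1)})$. We find the minimax rates, for $k\geq3$ outside a narrow range of $\lambda$. Under Gaussian noise and Feller's condition, a Jacobi correlation with amplitude $\theta$ and mean reversion $\kappa$ can be told from the constant correlation of the Heston model if $\theta^2N/\sqrt\kappa\to\infty$, and no test has non-trivial power if this quantity tends to zero. If the correlation may react to returns and to observed prices, the gain disappears and the minimax rate is $\min\{1,\sqrt{\lambda/N}\}$ for every $k\ge2$.
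\end{abstract}

\section{Introduction}

Prices and their volatility tend to move in opposite directions. This regularity, noticed in \cite{B76,C82}, is called the leverage effect. In continuous time it is described by the instantaneous correlation $\rho(t)$ between the increments of the logarithmic price $p$ and those of the variance $\sigma^2$. The correlation is constant in \cite{HES}, a function of the volatility in \cite{BR12}, and a Jacobi process with its own source of randomness in the generalized Heston model of \cite{VV}. The choice matters for derivative prices \cite{H26}. Curato and Sanfelici \cite{CS} estimate the standardized daily covariation of $p$ and $\sigma^2$ by the Fourier method, and simulate the model of \cite{VV} for various fluctuation and mean reversion parameters. Their aim is to learn how much stochastic leverage can be detected in noisy high-frequency data.

The integrated leverage is by now well understood. It can be estimated at the rate $n^{-1/4}$ without noise and $n^{-1/8}$ with noise \cite{WM,AFLWY,XCW}; see \cite{C19,MT} for Fourier estimators, \cite{KX} for the use of a volatility instrument, and \cite{CCWX} for rough volatility. Minimax lower bounds are given in \cite{H02} for the volatility of volatility, and in \cite{L26} for both quantities in the presence of jumps. An integrated leverage, however, says little about whether $\rho$ is stochastic, because a rapidly mean-reverting correlation has almost the same average as a constant one. That question concerns the moments
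\begin{equation}\label{mom}
\mu_k=\int_0^1\rho(t)^k\,dt,\qquad k\geq 2 .
\end{equation}
For example, $\mu_2-\mu_1^2$ vanishes exactly when $\rho$ is constant, and $\mu_2$ is the average share of volatility risk that is explained by the returns. We know of no earlier optimal rates for (\ref{mom}), nor of a detection boundary for stochastic leverage.

There is an apparent obstacle. Noisy prices resolve the returns up to a frequency $M$, of order $n^{1/2}$ for noise of fixed size. A spot variance estimate on a window of length $\Delta$ then has error $(M\Delta)^{-1/2}$, while the variance moves by $\Delta^{1/2}$. Volatility movements are therefore resolved only up to the frequency $N=\sqrt M$, and one expects the same limit for the leverage process $\eta(t)=d\langle p,\sigma^2\rangle/dt$. The convolution formula for Fourier coefficients \cite{MM09,CS},
\[
c(h;\eta)\approx\frac1{2N+1}\sum_{|l|\le N}c(l;d\sigma^2)\,c(h-l;dp),
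\]
suggests otherwise. It is used in \cite{CS} for $|h|\le N$, but it involves only low frequencies of the volatility, whatever $h$ is. A fast oscillation of $\rho$, multiplied by the returns, produces a slow movement of the volatility, and this movement can be seen.

We find the extent of this effect. We work in a continuous model with moment bounds on the coefficients and on the inverses of the volatility and of the volatility of volatility. We assume $|\rho|\le r<1$ and $\E|\rho(t)-\rho(s)|^2\le\lambda|t-s|$, and the noise has a size between $n^{-1/2}$ and $1$. There are three main results.

First, if $\rho$ is exogenous, as in \cite{VV}, then $\mu_k$ is consistently estimable if and only if $\lambda=o(N^{k/(k-1)})$. Each moment thus has its own resolution limit. The variance of the correlation can be recovered up to the resolution $M=N^2$ of the price itself. We also obtain the minimax rates, for $k\ge3$ under a small restriction on $\lambda$ (Theorem \ref{Texo}).

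Secondly, under Gaussian noise and Feller's condition, we locate the boundary between the Heston model and the generalized Heston model. A Jacobi correlation of amplitude $\theta$ and mean reversion $\kappa\ge1$ is detectable if $\theta^2N/\sqrt\kappa\to\infty$, and undetectable if this quantity tends to zero (Theorem \ref{Tdet}).

Thirdly, exogeneity is essential. We construct a Jacobi correlation, driven partly by the returns and with a speed that reacts to the observed prices, under which the data have \emph{exactly} the same law as under a constant correlation (Theorem \ref{Thide}). When such feedback is allowed, all the limits collapse to $N$, and the minimax rate is $\min\{1,\sqrt{\lambda/N}\}$ (Theorem \ref{Tadapt}).

The lower bounds for exogenous correlation come from one inequality (Theorem \ref{Tinfo}). As a function of the path $\rho$, the law of the data has derivatives of every order $q$ with Hilbert--Schmidt norm at most $C_qN^{q/2}$. We prove it by weighted energy estimates for the backward Kolmogorov equation, iterated in the manner of Kato's smoothness method \cite{K66}. It needs no Gaussian approximation of the experiment.

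Several ingredients have precedents. Signal strength is estimated with fewer observations than unknowns in high-dimensional regression \cite{D14,KV}; here the returns play the role of the random design. We use pre-averaging \cite{J09} and products of nested returns as in \cite{XCW}. Priors with matching moments go back to \cite{LNS}, and the form of the detection boundary is familiar from Gaussian white noise \cite{IS}. Theorem \ref{Thide} is a mimicking result in the spirit of \cite{G86} and uses the superposition principle of \cite{T16}. A different exact mimicking, by jumps that react to the price, appears in \cite{L26}.

Section \ref{s2} gives the model and the estimators. Section \ref{s3} treats the optimal rates for exogenous correlation, Section \ref{s4} the generalized Heston model, and Section \ref{s5} feedback. Section \ref{s6} concludes. The proofs are collected in the Appendix.

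\section{Estimation of the moments of the leverage effect in the presence of microstructure noise}\label{s2}

On a filtered probability space and on the time window $[0,1]$, let
\begin{equation}\label{mod}
\left\{\begin{array}{ll}
dp(t)&=a(t)\,dt+\sigma(t)\,dW(t)\\
d\sigma^2(t)&=b(t)\,dt+\gamma(t)\,dZ(t),
\end{array}\right.
\qquad d\langle W,Z\rangle_t=\rho(t)\,dt,
\end{equation}
where $W$ and $Z$ are $(\F_t)$-Brownian motions. We observe
\[
\tilde p_j=p(t_j)+\omega\,\zeta_j,\qquad t_j=j/n,\quad j=1,\dots,n,
\]
with a noise level $\omega=\omega_n\in[n^{-1/2},1]$. The two resolutions are
\begin{equation}\label{MN}
M=\sqrt n/\omega,\qquad N=\sqrt M .
\end{equation}
Thus $N=n^{1/4}$ for $\omega=1$. For $\omega=n^{-1/2}$, when the noise is as large as one return, $N=n^{1/2}$. We fix $r\in(0,1)$ and finite constants $(L_q)_{q\ge1}$, and make the following assumptions.

\begin{itemize}
\item {\bf (H1)} The processes $\sigma$ and $\gamma$ are positive, $\gamma$ is a continuous It\^o process, and $|\rho|\le r$. For all $q$ and $t$, the $L^q$-norms of $a(t)$, $b(t)$, $\sigma(t)^{\pm1}$, $\gamma(t)^{\pm1}$, and of the drift and diffusion coefficients of $\gamma$, are at most $L_q$.
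\item {\bf (H2)} Each $\zeta_j$ is centered, $\F_{t_j}$-measurable and independent of $\F_{t_j-}$, and $\|\zeta_j\|_q\le L_q$ for all $q$.
\item {\bf (H3)} $\E|\rho(t)-\rho(s)|^2\le\lambda|t-s|$ for all $s,t$.
\end{itemize}

We let $\lambda$ depend on $n$, in order to compare the time scale of the correlation with the sampling frequency. We denote by $\mathcal A(\lambda)$ the class of models satisfying (H1)--(H3). We denote by $\mathcal E(\lambda)$ the subclass in which $\rho$ is \emph{exogenous}, meaning that its whole path is $\F_0$-measurable.

\begin{Remark}
A correlation generated independently of the other sources of randomness, as in \cite{VV}, becomes exogenous once its path is added to $\F_0$. It is of course not observed. Assumption (H2) covers i.i.d.\ noise independent of the efficient price. It also lets the coefficients react to past observed prices, which is used in Section \ref{s5}.
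\end{Remark}

\subsection{Estimator of the moments}

We split the data into blocks of $B=\lfloor n/N\rfloor$ observations and put $\Delta=B/n$, $s_i=i\Delta$ and $I_i=(s_i,s_{i+1}]$. Let $P_{j,\ell}=\ell^{-1}\sum_{u=1}^\ell\tilde p_{j+u}$ be a local mean of the prices. With $\ell_0=\lceil n/M\rceil$, $J=\lfloor B/(4\ell_0)\rfloor$ and $\mathcal J_i=\{iB+4\ell_0u:0\le u<J\}$, the variance on $I_i$ is estimated by
\begin{equation}\label{vhat}
\hat v_i=\frac1J\sum_{j\in\mathcal J_i}\frac n{\ell_0}\big(P_{j+2\ell_0,\ell_0}-P_{j+\ell_0,\ell_0}\big)\big(P_{j+3\ell_0,\ell_0}-P_{j,\ell_0}\big).
\end{equation}
With $H=\lceil\sqrt N\rceil$, the process $\gamma^2$ is estimated by
\[
\bar G_i=\frac1H\sum_{l=4}^{H+3}G_{i-l},\qquad G_i=\frac{(\hat v_{i+1}-\hat v_{i-1})(\hat v_{i+2}-\hat v_{i-2})}{2\Delta}.
\]

We now fix an integer $k\ge1$ and a cutting frequency $K\in[N,M]$. Let $\ell=\lceil n/(8kK)\rceil$ and $m=B/\ell$, so that $m\asymp K/N$. We form products of $k$ adjacent pre-averaged returns,
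\[
\bar\delta_j=\sqrt{n/\ell}\,(P_{j+\ell,\ell}-P_{j,\ell}),\qquad \Pi_j=\prod_{l=0}^{k-1}\bar\delta_{j+2l\ell},
\]
and multiply them by a power of the change in variance across the surrounding blocks:
\begin{equation}\label{Ti}
D_i=\frac{\hat v_{i+2}-\hat v_{i-1}}{\sqrt\Delta},\qquad T_i=\frac{m^{k/2}}{k!}\,D_i^k\,\frac1B\sum_{j=iB}^{(i+1)B-1}\Pi_j .
\end{equation}
Each of the $k$ returns has a covariance of about $m^{-1/2}\sigma\gamma\rho$ with $D_i$. The correlation enters here at the short scale $1/K$, although the volatility is measured only at the scale $1/N$. The estimator of $\mu_k$ is
\begin{equation}\label{est}
\hat\mu_k(K)=\Delta\sum_{i=H+5}^{\lfloor n/B\rfloor-3}w_iT_i,\qquad w_i=\max\{\hat v_{i-2}\bar G_i,\,1/N\}^{-k/2}.
\end{equation}

\begin{Proposition}\label{Pup}
Let $k\ge1$ and let $n$ be large. There is a constant $C$, independent of $n,\omega,\lambda$ and $K\in[N,M]$, such that
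\begin{align}
\sup_{\mathcal E(\lambda)}\E|\hat\mu_k(K)-\mu_k|&\le C\Big(\frac\lambda K+\sqrt{\frac{K^{k-1}}{N^k}}\Big)\quad\text{for }\lambda\ge0,\label{up1}\\
\sup_{\mathcal A(\lambda)}\E|\hat\mu_k(N)-\mu_k|&\le C\sqrt{\lambda/N}\quad\text{for }\lambda\ge1.\label{up2}
\end{align}
\end{Proposition}

\section{Optimal rates for an exogenous correlation}\label{s3}

The lower bounds already hold in a small family of models with known volatility dynamics. We call a model \emph{regular} if the $\zeta_j$ are standard normal and
\begin{equation}\label{reg}
dp(t)=g(X(t))\,dW(t),\qquad dX(t)=\beta(X(t))\,dt+dZ(t),\qquad p(0)=0 .
\end{equation}
Here $X(0)$ is normal, possibly degenerate. The functions $g$ and $\beta$ belong to $C_b^\infty$, the smooth functions that are bounded together with all their derivatives. We require $\inf g>0$ and $g'(x)\ge c/(1+x^2)$ for some $c>0$. Then $\sigma=g(X)$ and $\gamma=2gg'(X)$ satisfy (H1), with constants that do not depend on $\rho$. From now on the $L_q$ are large enough to accommodate one regular model with a non-degenerate $X(0)$.

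\begin{Theorem}\label{Tinfo}
Consider a regular model with a deterministic continuous correlation $\rho$, $|\rho|\le r$. Let $f\in C_b^\infty(\mathbb R^n)$ with $|f|\le1$, and put $h_0(\rho)=\E_\rho f(\tilde p_1,\dots,\tilde p_n)$. There are symmetric kernels $h_q(\rho)$ on $[0,1]^q$ such that, along any segment of such correlations and for all $q\geq 0$,
\begin{equation}\label{der}
\frac d{du}h_q(\rho+u\phi)=\int_0^1h_{q+1}(\rho+u\phi)(\,\cdot\,,s)\,\phi(s)\,ds ,
\end{equation}
and
\begin{equation}\label{HS}
\|h_q(\rho)\|_{L^2([0,1]^q)}\le C_qN^{q/2}.
\end{equation}
The constant $C_q$ depends only on $q$, $r$, $g$ and $\beta$.
\end{Theorem}

The same bound holds when $\rho$ is observed directly in Gaussian white noise of level $N^{-1/2}$. In this sense the prices are no more informative than that experiment. For a class $\mathcal C$ of models, let
\[
\mathcal R_k(\mathcal C)=\inf_{\hat\mu}\sup_{\mathcal C}\E|\hat\mu-\mu_k| ,
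\]
where $\hat\mu$ ranges over all measurable functions of the observed prices.

\begin{Theorem}\label{Texo}
Let $k\ge2$, $\lambda=\lambda_n\ge1$ and $\varepsilon>0$. For large $n$,
\begin{equation}\label{rate}
\mathcal R_k(\mathcal E(\lambda))\le C\min\Big\{1,\ N^{-1/2}+\Big(\frac{\lambda^{k-1}}{N^k}\Big)^{\frac1{k+1}}\Big\}.
\end{equation}
The reverse inequality holds, with another positive constant, for all $\lambda$ if $k=2$, and for $\lambda\notin(N^{1/2},N^{1/2+\varepsilon})$ if $k\ge3$. In particular, for every $k\geq2$,
\[
\mathcal R_k(\mathcal E(\lambda))\to0\quad\Longleftrightarrow\quad\lambda=o\big(N^{k/(k-1)}\big).
\]
\end{Theorem}

For $\lambda\le N^{k/(k-1)}$, the bound (\ref{rate}) is attained by (\ref{est}) with $K=\max\{N,(\lambda^2N^k)^{1/(k+1)}\}$.

\section{Detection of stochastic leverage in the generalized Heston model}\label{s4}

Let $\Xi$ be the stationary Jacobi process
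\[
d\Xi(t)=-\Xi(t)\,dt+\sqrt{2\tau(\Xi(t))}\,dW_0(t),\qquad\tau(x)=\vartheta\,(x-x_-)(x_+-x),
\]
where $\vartheta>0$ and $-1\le x_-<0<x_+\le1$ are fixed. Its invariant law $\pi$ is a centered Beta law on $[x_-,x_+]$, and satisfies
\begin{equation}\label{stein}
\int x\,\phi(x)\,\pi(dx)=\int\tau(x)\,\phi'(x)\,\pi(dx)
\end{equation}
for smooth $\phi$. We consider the model
\begin{equation}\label{GH}
GH:\ \left\{\begin{array}{ll}
dp(t)&=\sigma(t)\,\big(\rho(t)\,dZ(t)+\sqrt{1-\rho(t)^2}\,dW_2(t)\big)\\
d\sigma^2(t)&=\alpha(\bar v-\sigma^2(t))\,dt+\nu\sigma(t)\,dZ(t)\\
\rho(t)&=\bar\rho+\theta\,\Xi(\kappa t),
\end{array}\right.
\end{equation}
with $Z$, $W_2$, $\Xi$ and the noise independent. The initial values $p(0)=0$ and $\sigma(0)>0$, the constant $\bar\rho$, and the positive parameters $\alpha,\bar v,\nu$ are fixed. This is the model of \cite{VV}, with the correlation confined to a subinterval of $(-1,1)$. For $\theta=0$ it is the Heston model. Let $Q_{\theta,\kappa}$ be the law of the observed prices, let $Q_0$ be this law for $\theta=0$, and let $d_{TV}\in[0,1]$ be the total variation distance.

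\begin{Theorem}\label{Tdet}
Assume that $2\alpha\bar v\ge\nu^2$ and that the $\zeta_j$ are i.i.d.\ standard normal. Let $\kappa=\kappa_n\ge1$ and $\theta=\theta_n\in(0,r-|\bar\rho|]$, and put
\[
\mathcal S=\theta^2N/\sqrt\kappa .
\]
If $\mathcal S\to\infty$, then $d_{TV}(Q_{\theta,\kappa},Q_0)\to1$. If $\mathcal S\to0$, then $d_{TV}(Q_{\theta,\kappa},Q_0)\to0$.
\end{Theorem}

\begin{Remark}
For a fixed amplitude the boundary is $\kappa\asymp N^2$. This is $\sqrt n$ for noise of fixed size, and $n$ when the noise is as large as one return. The test in the proof is explicit. When $\kappa\mathcal S\ge N$ it is based on $\hat\mu_2-\hat\mu_1^2$, and needs none of the Heston parameters. When $\kappa\mathcal S<N$ it uses $\bar\rho$ and $\nu$.
\end{Remark}

\section{Estimation in the presence of feedback}\label{s5}

In (\ref{GH}) the shocks to the correlation are independent of the returns. If we drop this requirement, they can be arranged to erase every trace of the fluctuations of $\rho$ from the data.

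\begin{Theorem}\label{Thide}
Take a regular model with non-degenerate $X(0)$, and let $\theta>0$ and $|\bar\rho|+\theta\le r$. For each $n$ there is a model satisfying (\ref{reg}) and (H2), with the same $g$, $\beta$, initial law and noise law, in which $\rho(t)=\bar\rho+\theta\xi(t)$ and the following hold.
\begin{enumerate}
\item $d\xi(t)=-\Lambda(t)\xi(t)\,dt+\sqrt{2\Lambda(t)\tau(\xi(t))}\,dW_0(t)$, where $\Lambda(t)\geq0$ and $\E\Lambda(t)\le C\theta^2N$.
\item $\xi(t)$ has law $\pi$ for every $t$, and (H3) holds with $\lambda=C\theta^4N$.
\item The observed prices have exactly the same law as in the model with $\rho\equiv\bar\rho$.
\end{enumerate}
Here $W_0$ is a Brownian motion that is correlated with $W$. The speed $\Lambda(t)$ is a function of $t$, $p(t)$, $X(t)$ and the prices observed up to time $t$.
\end{Theorem}

An exogenous Jacobi correlation must mean-revert at a speed of order $(\theta^2N)^2$ to escape detection. With feedback, a mean speed of order $\theta^2N$ is enough. In this construction the noise is independent of the past, but it can influence the future efficient price through $\rho$. The lower bound in the next theorem uses this freedom.

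\begin{Theorem}\label{Tadapt}
Let $k\ge2$ and $\lambda=\lambda_n\ge1$. For large $n$,
\[
\mathcal R_k(\mathcal A(\lambda))\asymp\min\{1,\sqrt{\lambda/N}\}.
\]
\end{Theorem}

The occupation law of the correlation is the law of $\rho(t)$ when $t$ is drawn uniformly from $[0,1]$.

\begin{Corollary}\label{Cocc}
Let $\lambda=\lambda_n\geq1$. The occupation law can be estimated with a maximal expected Wasserstein error tending to zero over $\mathcal E(\lambda)$ if and only if $\limsup_n\log\lambda/\log N\le1$. Over $\mathcal A(\lambda)$ this is possible if and only if $\lambda=o(N)$.
\end{Corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
&\multicolumn{4}{c}{exogenous correlation}&feedback\\
&$\mu_2$&$\mu_3$&$\mu_4$&occupation law&any $\mu_k$, $k\ge2$\\
\hline
$\omega=1$&$n^{1/2}$&$n^{3/8}$&$n^{1/3}$&$n^{1/4+o(1)}$&$n^{1/4}$\\
$\omega=n^{-1/2}$&$n$&$n^{3/4}$&$n^{2/3}$&$n^{1/2+o(1)}$&$n^{1/2}$\\
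\hline
\end{tabular}
\caption{Critical values of $\lambda$ for consistent estimation.}
\end{table}

\section{Conclusions}\label{s6}

Noisy prices can reveal a stochastic leverage effect on time scales at which the movements of the volatility are invisible. For an exogenous correlation the moment of order $k$ is lost at $\lambda\asymp N^{k/(k-1)}$, and the generalized Heston model merges with the Heston model at $\kappa\asymp\theta^4N^2$. When feedback from prices to the correlation is allowed, no moment of order two or more is uniformly estimable beyond $\lambda\asymp N$.

These results concern orders of magnitude. We have not determined sharp constants or studied finite samples, and the tuning of the estimators uses the orders of $\omega$ and $\lambda$. Jumps and correlations reaching $\pm1$ are not covered. For $k\ge3$, the sharpness of (\ref{rate}) is not proved when $\lambda/\sqrt N$ diverges more slowly than every power of $N$.

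\appendix
\setcounter{section}{1}
\setcounter{Theorem}{0}
\section*{Appendix: Proofs}

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and do not depend on $n,\omega,\lambda,K,\theta$ or $\kappa$.

\subsection*{The estimator}

In this part, $U=O(x)$ means that $\|U\|_q\le C_qx$ for every $q$. The Burkholder--Davis--Gundy inequality gives the following fact.
\begin{itemize}
\item[(M)] If $L$ variables are $O(x)$ and can be split into $d$ martingale difference sequences, then their sum is $O(x\sqrt{dL})$.
\end{itemize}
By (H1), the increments of $\sigma$ and $\gamma$ over $[s,t]$ are $O(\sqrt{t-s})$, and
\begin{equation}\label{ito}
\sigma^2(t)-\sigma^2(s)=\gamma(s)(Z(t)-Z(s))+O(t-s),\qquad\E[\gamma^2(t)-\gamma^2(s)|\F_s]=O(t-s).
\end{equation}

\begin{proof}[Proof of Proposition \ref{Pup}]
Consider a difference of two local means of $\ell'$ prices, multiplied by $\sqrt{n/\ell'}$, on a window of at most $4\ell'$ observations after $t_j$. Its noise part is $O(\omega\sqrt n/\ell')=O(n/(M\ell'))$, which is $O(1)$ for $\ell'\in\{\ell_0,\ell\}$. Replacing $dp$ by $\sigma(t_j)\,dW$ changes it by $O(\sqrt{\ell'/n})$.

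\emph{Step 1: the spot variance.} Suppose first that $dp=x\,dW$. The two factors in a summand of (\ref{vhat}) contain different noise variables. Written as integrals against $dp$, the second has weight one on the support of the first, and the first has total weight $\ell_0/n$. The summand therefore equals $x^2+e_j(x)$, where $e_j$ is a quadratic polynomial whose coefficients are $O(1)$, centered and independent of $\F_{t_j}$. In general, then,
\[
\hat v_i=J^{-1}\sum_{j\in\mathcal J_i}\big(\sigma^2(t_j)+e_j(\sigma(t_j))\big)+O(N^{-1}).
\]
Let $s\in[s_i-5\Delta,s_i]$. Since $J\asymp N$, (M) shows that replacing $e_j(\sigma(t_j))$ by $e_j(\sigma(s))$ costs $O(N^{-1})$. Let $\bar Z_i$ be the mean of $Z(t_j)$ over $j\in\mathcal J_i$, and let $\epsilon_i=\Delta^{-1/2}J^{-1}\sum_{j\in\mathcal J_i} e_j$. By (\ref{ito}),
\begin{equation}\label{vexp}
\hat v_i=\sigma^2(s)+\gamma(s)(\bar Z_i-Z(s))+\Delta^{1/2}\epsilon_i(\sigma(s))+O(N^{-1}).
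\end{equation}
The coefficients of $\epsilon_i$ are $O(1)$ and centered given $\F_{s_i}$. They are functions of the increments of $W$ and of the noise on $I_i$.

\emph{Step 2: the weights.} Insert (\ref{vexp}) with $s=s_{i-2}$ into $G_i$, and condition on $\F_s$. As an integral against $dZ$, the difference $\bar Z_{i+1}-\bar Z_{i-1}$ has total weight $2\Delta$ and is supported in $[s_{i-1},s_{i+2}]$. On that interval $\bar Z_{i+2}-\bar Z_{i-2}$ has weight one. Their product thus contributes $\gamma^2(s)$. Products of terms from different blocks are centered. The only remaining terms pair $\epsilon_{i\pm1}$ with the increment of $Z$ on the same block. With
\[
c_i=\tfrac12\gamma(s_i)\,\epsilon_i(\sigma(s_i))\,\Delta^{-1/2}(Z(s_{i+1})-Z(s_i))=O(1),
\]
we obtain
\[
G_i=\gamma^2(s_{i-2})+c_{i+1}-c_{i-1}+d_i+O(N^{-1/2}).
\]
Here $d_i=O(1)$ is $\F_{s_{i+3}}$-measurable and centered given $\F_{s_{i-2}}$. The terms $c_i$ telescope in $\bar G_i$. Put $s_i'=s_{i-H-5}$ and $R_i=\bar G_i-\gamma^2(s_{i-1})$. By (M) and (\ref{ito}),
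\begin{equation}\label{Ri}
R_i=O(N^{-1/4}),\qquad\E[R_i|\F_{s_i'}]=O(N^{-1/2}).
\end{equation}
Moreover $\hat v_{i-2}=\sigma^2(s_{i-1})+O(N^{-1/2})$. Outside an event whose probability is smaller than any power of $1/N$, the ratio $\hat v_{i-2}\bar G_i/(\sigma\gamma)^2(s_{i-1})$ lies in $[1/2,2]$ and the truncation in $w_i$ is inactive. Since $w_i\le N^{k/2}$ always, Taylor's formula gives
\begin{equation}\label{wexp}
(\sigma\gamma)^k(s_{i-1})\,w_i=1-\frac k2\,\frac{R_i}{\gamma^2(s_i')}+O(N^{-1/2}).
\end{equation}
In particular $w_i=O(1)$. Both $w_i$ and $R_i$ are $\F_{s_{i-1}}$-measurable. If $y_i$ is bounded and $\F_{s_i'}$-measurable, then (\ref{Ri}) and (M) with $d=H+4$ yield
\begin{equation}\label{lin}
\Delta\sum_iy_iR_i/\gamma^2(s_i')=O\big(N^{-1/2}+N^{-1/4}\sqrt{H/N}\big)=O(N^{-1/2}).
\end{equation}

\emph{Step 3: freezing the coefficients.} Let $s=s_{i-1}$ and $h=\ell/n\asymp1/K$. By (\ref{vexp}), $D_i=D_i^0+O(N^{-1/2})$, where
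\[
D_i^0=\gamma(s)\Delta^{-1/2}(\bar Z_{i+2}-\bar Z_{i-1})+\epsilon_{i+2}(\sigma(s))-\epsilon_{i-1}(\sigma(s))=O(1).
\]
Let $\Pi_j(x)$ be $\Pi_j$ computed with $dp=x\,dW$. It is a polynomial in $x$ whose coefficients are centered given $\F_{t_j}$ and $\F_{t_{j+2k\ell}}$-measurable. We have $\Pi_j=\Pi_j(\sigma(t_j))+O(\sqrt h)$, and $h\asymp(mN)^{-1}$. By (M) with $d=2k\ell$, the sums over $iB\le j<(i+1)B$ satisfy
\[
\frac1B\sum_j\Pi_j(\sigma(s))=O(m^{-1/2}),\qquad\frac1B\sum_j\big(\Pi_j-\Pi_j(\sigma(s))\big)=O\big((mN)^{-1/2}\big).
\]
Define $T_i^0$ by (\ref{Ti}) with $D_i^0$ and $\Pi_j(\sigma(s))$ in place of $D_i$ and $\Pi_j$. Then $T_i^0$ is $\F_{s_{i+3}}$-measurable, and
\begin{equation}\label{Texp}
T_i^0=O(m^{(k-1)/2}),\qquad T_i-T_i^0=O(m^{(k-1)/2}N^{-1/2}).
\end{equation}

\emph{Step 4: exogenous correlation.} The signal part of $\bar\delta_j$ is $\sqrt h\int\varphi_j\,dp$, where
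\[
\varphi_j=(h\ell)^{-1}\sum_{u=1}^\ell1_{(t_{j+u},\,t_{j+\ell+u}]}
\]
is a probability density bounded by $1/h$. Given $\F_s$, the increments of $(W,Z)$ and the noise on disjoint intervals after $s$ are independent, by L\'evy's theorem and (H2).

Since $2k\ell\le B$, the $k$ windows of $\Pi_j$ lie in $I_i\cup I_{i+1}$, where $\bar Z_{i+2}-\bar Z_{i-1}$ has weight one. Hence $D_i^0$ is the sum of $k$ terms, equal to $\gamma(s)\Delta^{-1/2}$ times the increments of $Z$ over these windows, and of a remainder that is conditionally independent of all the windows. Each factor of $\Pi_j(\sigma(s))$ is centered. So, in the expansion of $(D_i^0)^k$, only the $k!$ monomials that contain each of the $k$ terms once contribute to the mean. It follows that
\begin{equation}\label{mean}
\E[T_i^0|\F_{s_{i-1}}]=(\sigma\gamma)^k(s_{i-1})\,\mu^{(i)},\qquad\mu^{(i)}=\frac1B\sum_{j=iB}^{(i+1)B-1}\prod_{l=0}^{k-1}\int\varphi_{j+2l\ell}\,\rho .
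\end{equation}
We combine (\ref{Texp}), (M) with $d=4$, (\ref{wexp}), and (\ref{lin}) with $y_i=\mu^{(i)}$. This gives
\[
\hat\mu_k(K)=\Delta\sum_i\mu^{(i)}+O(m^{(k-1)/2}N^{-1/2}).
\]
Let $x_j$ and $V_j$ be the mean and the variance of the function $\rho$ on $(t_j,t_{j+2k\ell}]$. The expressions $\prod_l\int\varphi_{j+2l\ell}\rho$ and $k^{-1}\sum_l\int\varphi_{j+2l\ell}\rho^k$ have the same first-order expansion at $\rho\equiv x_j$. They therefore differ by at most $CV_j$, and $\E V_j\le C\lambda h$ by (H3). Finally, $n^{-1}\sum_j\varphi_{j+2l\ell}(t)=1$, except on two boundary intervals of length at most $CN^{-1/2}$. Hence
\[
\E\Big|\Delta\sum_i\mu^{(i)}-\mu_k\Big|\le C(\lambda h+N^{-1/2}),
\]
which proves (\ref{up1}).

\emph{Step 5: adapted correlation.} Now $K=N$, so $m$ is bounded. Write $dZ=\rho\,dW+\sqrt{1-\rho^2}\,dW^\perp$, with $W^\perp$ a Brownian motion independent of $W$. In $T_i^0$, replace $\rho$ in this formula by $\rho(s_{i-1})$. By (H3) and $|\rho|\le r$, this changes $D_i^0$ by at most $C\sqrt{\lambda/N}$ in $L^2$. It thus changes $w_iT_i^0$ by at most $C\sqrt{\lambda/N}$ in $L^1$. The modified variable satisfies (\ref{mean}) with $\mu^{(i)}=\rho(s_{i-1})^k$.

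We proceed as in Step 4, but use (\ref{lin}) with $y_i=\rho(s_i')^k$. Replacing $\mu^{(i)}$ by $y_i$ in that sum costs at most $C\sqrt{\lambda H/N}\,N^{-1/4}\le C\sqrt{\lambda/N}$ in $L^1$. The Riemann sum $\Delta\sum_i\rho(s_{i-1})^k$ differs from $\mu_k$ by at most $C\sqrt{\lambda/N}$ in $L^1$. This proves (\ref{up2}).
\end{proof}

\subsection*{The information bound}

Consider a regular model with a deterministic continuous $\rho$. The process
\[
S(t)=\big(p(t),X(t),(\tilde p_j)_{t_j\le t}\big)
\]
is Markov. Between observation times its generator is
\[
\mathcal L^{\rho(t)}=\tfrac12g^2\partial_p^2+\rho(t)\,\mathcal B+\tfrac12\partial_x^2+\beta\,\partial_x,\qquad\mathcal B=g(x)\,\partial_x\partial_p .
\]
At time $t_j$ the coordinate $p+\omega\zeta_j$ is appended. Let $P_{s,t}$ be the transition operators. They preserve $C_b^\infty$, by the smoothness of stochastic flows. For a function $\phi\in C_b^\infty$ of the state at time $t$, put
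\[
\|\phi\|_{t,q}^2=\sum_{i+l\le q}N^{-i}M^{-l}\,\E\big[(\partial_x^i\partial_p^l\phi)(S(t))^2\big].
\]

\begin{Lemma}\label{Len}
For $q\ge0$ and $t\le1$, $\displaystyle\int_0^t\|\mathcal BP_{s,t}\phi\|_{s,q}^2\,ds\le C_qN\|\phi\|_{t,q+1}^2$.
\end{Lemma}

\begin{proof}
Let $u(s)=P_{s,t}\phi$. For $i+l\le q+1$ define
\[
v_{il}=N^{-i/2}M^{-l/2}\partial_x^i\partial_p^lu,\qquad e_{il}(s)=\E[v_{il}(s,S(s))^2],
\]
\[
\mathcal D_{il}=\int_0^t\E|\nabla v_{il}(s,S(s))|^2\,ds+\sum_{t_j\le t}\E\Var_j(v_{il}).
\]
Here $\nabla=(\partial_p,\partial_x)$, and $\E_j$ and $\Var_j$ are the mean and variance at time $t_j$ with respect to $\zeta_j$ alone. Order the pairs $(i,l)$ lexicographically, and let $\mathcal D'$ be the sum of $\mathcal D_{i'l'}$ over the pairs that precede $(i,l)$. We claim that
\begin{equation}\label{ind}
\mathcal D_{il}\le C\big(e_{il}(t)+\mathcal D'\big).
\end{equation}

\emph{Between observation times.} The backward equation gives $(\partial_s+\mathcal L^{\rho(s)})v_{il}=-F_{il}$, where
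\[
F_{il}=N^{-i/2}M^{-l/2}[\partial_x^i,\mathcal L^{\rho(s)}]\,\partial_p^lu .
\]
By It\^o's formula and uniform ellipticity,
\[
e_{il}'\ge c\,\E|\nabla v_{il}|^2-2\E|v_{il}F_{il}| .
\]
We have $F_{0l}=0$. For $i\ge1$, the commutator applied to $\partial_p^lu$ is a combination, with bounded coefficients, of $\partial_x^{i'}\partial_p^{l+2}u$, $\partial_x^{i'+1}\partial_p^{l+1}u$ and $\partial_x^{i'+1}\partial_p^lu$ with $i'<i$. Since $M=N^2$,
\[
|F_{il}|\le C\sqrt N\sum_{i'<i}\big(|\nabla v_{i',l+1}|+|\nabla v_{i'l}|\big),\qquad\sqrt N\,|v_{il}|\le|\nabla v_{i-1,l}| .
\]
Hence $\int_0^t\E|v_{il}F_{il}|\,ds\le C\mathcal D'$.

\emph{At observation times.} The function $u(t_j-)$ is the integral of $u(t_j)$, in its last coordinate $y$, against the normal density with mean $p$ and variance $\omega^2$. Put $\epsilon=(M\omega^2)^{-1}=M/n\le1$. Differentiating under the integral gives
\[
v_{il}(t_j-)=\E_jv_{il}+U_j,\qquad U_j=\sum_{d=1}^l\binom ld\epsilon^{d/2}\,\E_j\big[v_{i,l-d}\,\mathrm{He}_d(\zeta_j)\big],
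\]
where the $\mathrm{He}_d$ are the Hermite polynomials. They are centered for $d\geq1$, so $U_j^2\le C\epsilon\sum_{l'<l}\Var_j(v_{il'})$. Using $(x+y)^2\le(1+\epsilon)x^2+(1+\epsilon^{-1})y^2$, we get
\begin{equation}\label{jump}
(1+\epsilon)\,e_{il}(t_j)-e_{il}(t_j-)\ge\E\Var_j(v_{il})-C\sum_{l'<l}\E\Var_j(v_{il'}).
\end{equation}
For $l=0$ we have $U_j=0$, and (\ref{jump}) holds with $1$ in place of $1+\epsilon$.

\emph{Summation.} Let $w\equiv1$ if $l=0$. If $l\ge1$, let $w(s)=1+M(t_{j+1}-s)$ on $[t_j,t_{j+1})$, so that $w(t_j)=1+\epsilon$, $w(t_j-)=1$ and $1\le w\le2$. In this case
\[
(we_{il})'=we_{il}'-Me_{il},\qquad Me_{il}\le\E|\nabla v_{i,l-1}|^2 .
\]
Adding the continuous variation and the jumps of $we_{il}$ on $(0,t]$ gives, in both cases,
\[
2e_{il}(t)\ge w(t)e_{il}(t)-w(0)e_{il}(0)\ge c\,\mathcal D_{il}-C\mathcal D' .
\]
This is (\ref{ind}). By induction, $\mathcal D_{il}\le C\|\phi\|_{t,q+1}^2$ for all $i+l\le q+1$. Leibniz's rule gives $\|\mathcal Bu(s)\|_{s,q}^2\le CN\sum_{i+l\le q+1}\E|\partial_pv_{il}|^2$, and the lemma follows.
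\end{proof}

\begin{proof}[Proof of Theorem \ref{Tinfo}]
Let $P'$ be the transition operators for a second correlation $\rho'$. The map $u\mapsto P'_{s,u}P_{u,t}\phi$ is continuous at the observation times, because the two models have the same observation step. Differentiating it between these times gives
\begin{equation}\label{duh}
P'_{s,t}\phi-P_{s,t}\phi=\int_s^t(\rho'(u)-\rho(u))\,P'_{s,u}\mathcal BP_{u,t}\phi\,du .
\end{equation}
For $s_1<\dots<s_q$ define
\[
h_q(\rho)(s_1,\dots,s_q)=\E\big[(P_{0,s_1}\mathcal BP_{s_1,s_2}\mathcal B\cdots\mathcal BP_{s_q,1}f)(S(0))\big],
\]
and extend this function symmetrically. Applying (\ref{duh}) to each of the $q+1$ transition operators gives (\ref{der}). By Jensen's inequality,
\[
h_q(\rho)(s_1,\dots,s_q)^2\le\|\mathcal BP_{s_1,s_2}\cdots\mathcal BP_{s_q,1}f\|_{s_1,0}^2 .
\]
We integrate over $s_1\in(0,s_2)$, then over $s_2\in(0,s_3)$, and so on, and apply Lemma \ref{Len} each time. The integral of $h_q^2$ over the simplex is then at most $CN^q\|f\|_{1,q}^2$. Since $f$ does not depend on $(p,x)$, we have $\|f\|_{1,q}\le1$.
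\end{proof}

We shall use that $2d_{TV}$ is the supremum of the difference of the expectations of $f$, over $f\in C_b^\infty$ with $|f|\le1$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ for the inner product and the norm of $L^2([0,1]^q)$.

\begin{proof}[Proof of Theorem \ref{Texo}]
The upper bound follows from (\ref{up1}) with the value of $K$ given after the theorem, which lies in $[N,M]$. For $\lambda>N^{k/(k-1)}$ it is trivial.

For the lower bound, suppose that two models in $\mathcal E(\lambda)$ have data laws with $d_{TV}\le1/2$. Suppose also that $\E_\iota|\mu_k-z_\iota|\le|z_1-z_0|/8$ for $\iota=0,1$ and two numbers $z_0,z_1$. Every estimator satisfies $\E_0|\hat\mu-z_0|+\E_1|\hat\mu-z_1|\ge|z_1-z_0|/2$, so $\mathcal R_k\ge|z_1-z_0|/8$.

We work in a regular model. The constant correlations $r/2$ and $r/2+cN^{-1/2}$, together with (\ref{HS}) for $q=1$, give $\mathcal R_k\ge c'N^{-1/2}$. This settles the case $\lambda\le N^{1/2}$. By monotonicity in $\lambda$, it remains to treat $N^{1/2}<\lambda\le N^{k/(k-1)}$. Put
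\[
K=\big\lceil(\lambda^2N^k)^{1/(k+1)}\big\rceil,\qquad\text{so that }\max\{N,\lambda\}\le K\le2N^2 .
\]

Let $\nu_0$ and $\nu_1$ be the probability measures that give mass $2^{1-k}\binom kl$ to the point $l/k$, for even and odd $l\in\{0,\dots,k\}$ respectively. Their moments of order less than $k$ agree, and their moments of order $k$ differ. Let $\psi_j$ be the tent function of height one on $[(j-1)/K,j/K]$. For $\theta\le r$, $\epsilon\le1$ and $u\in[0,1]$, consider the exogenous correlation
\[
\rho=\theta\sum_{j=1}^KU_j\psi_j,\qquad U_j\ \text{i.i.d.\ with law }(1-\epsilon)\delta_{\{0\}}+\epsilon\big((1-u)\nu_0+u\nu_1\big).
\]
It satisfies (H3) with constant $C\epsilon\theta^2K$. The means of $\mu_k$ for $u=0$ and $u=1$ differ by a fixed multiple of $\epsilon\theta^k$. Its standard deviation is at most $\theta^k\sqrt{\epsilon/K}$, which is negligible in comparison when $\epsilon K\to\infty$. Moreover,
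\[
\frac d{du}\E_uh_0(\rho)=\epsilon\,\E_u\sum_j\int h_0\big(\rho+\theta(x-U_j)\psi_j\big)\,(\nu_1-\nu_0)(dx).
\]
We expand in $x-U_j$, with a remainder of order $Q>k$, and put $\delta=\theta\sqrt{N/K}\le1$. The terms of order $q<k$ vanish after integration in $x$. For $k\le q<Q$, the sum over $j$ is
\[
\theta^q\Big\langle h_q(\rho),\sum_jy_{jq}\psi_j^{\otimes q}\Big\rangle,\qquad |y_{jq}|\le C .
\]
The functions $\psi_j^{\otimes q}$ have disjoint supports, so (\ref{HS}) bounds this by $C\sqrt K\delta^q$. Each of the $K$ remainders is at most $C\delta^Q$. The data laws for $u=0$ and $u=1$ therefore satisfy
\begin{equation}\label{tv}
d_{TV}\le C_Q\,\epsilon\big(\sqrt K\delta^k+K\delta^Q\big).
\end{equation}

For $k=2$, take $\epsilon=1$, $\theta^2=c\lambda/K$ and $Q=4$. Then $\sqrt K\delta^2\le c$, and (\ref{tv}) is at most $1/2$ for small $c$.

For $k\ge3$ and $\lambda\ge N^{1/2+\varepsilon}$, take $\theta=r$ and $\epsilon=c\lambda/K$. Since $K\ge N^{1+2\varepsilon/(k+1)}$, there is a $Q$, depending only on $k$ and $\varepsilon$, with $\sqrt K\delta^{Q-k}\le1$. Then (\ref{tv}) is at most $Cc\lambda N^{k/2}K^{-(k+1)/2}\le1/2$ for small $c$.

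In both cases the two models belong to $\mathcal E(\lambda)$ for small $c$, and $\epsilon K\to\infty$. The separation is of order $\lambda/K\asymp(\lambda^{k-1}/N^k)^{1/(k+1)}$, as required. The last assertion of the theorem follows by taking $\varepsilon=1/4$.
\end{proof}

\subsection*{The generalized Heston model}

\begin{proof}[Proof of Theorem \ref{Tdet}]
The process $X=2\sigma/\nu$ solves $dX=\beta(X)\,dt+dZ$ with $\beta$ smooth on $(0,\infty)$, and its law does not depend on $(\theta,\kappa)$. By Feller's condition it stays in a fixed compact subset of $(0,\infty)$ on an event $\Omega_0$ of probability as close to one as we wish. We modify $\beta$ and $g(x)=\nu x/2$ outside this set to obtain a regular model, whose data coincide on $\Omega_0$ with those of (\ref{GH}). It is enough to argue in the regular model, up to errors bounded by $\mathbb P(\Omega_0^c)$.

\emph{The case $\mathcal S\to0$.} We first construct a coupling. Extend $\Xi$ to a stationary process on $\mathbb R$. By reversibility, its paths forward from time $1$ and backward from time $0$ solve the Jacobi equation, with Brownian motions that are independent of each other and of $\Xi|_{[0,1]}$. Let $\Xi'=0$ on $[0,1]$, and continue $\Xi'$ in both directions by the same equation with the same Brownian motions. Then $\Xi'$ is independent of $\Xi|_{[0,1]}$. The Yamada--Watanabe comparison theorem and the linear drift give
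\[
\E|\Xi(t)-\Xi'(t)|\le e^{-\operatorname{dist}(t,[0,1])}.
\]
Both processes are bounded, so Minkowski's inequality yields $\E\|\Xi-\Xi'\|_{L^2(\mathbb R)}^6<\infty$.

Put $\xi=\theta\,\Xi(\kappa\,\cdot)$ on $[0,1]$ and $\xi_j=\xi1_{[(j-1)/\kappa,\,j/\kappa)}$ for $1\le j\le\lceil\kappa\rceil$. By shifting and rescaling the coupling, we obtain continuous processes $\xi+\chi_j$, bounded by $\theta$ and independent of $\xi_j$, with
\[
|\xi_j|_2^2\le\theta^2/\kappa,\qquad\E|\chi_j|_2^6\le C(\theta^2/\kappa)^3 .
\]
Let $\rho_u=\bar\rho+u\xi$ for $u\in[0,1]$. By (\ref{der}), $\frac d{du}\E h_0(\rho_u)=\sum_j\E\langle h_1(\rho_u),\xi_j\rangle$. Since $\xi_j$ is centered, independence gives $\E\langle h_1(\rho_u+u\chi_j),\xi_j\rangle=0$. Expanding this identity at $\rho_u$, we get
\begin{align*}
\Big|\frac d{du}\E h_0(\rho_u)\Big|\le{}&\E\Big|\Big\langle h_2(\rho_u),\sum_j\xi_j\otimes\chi_j\Big\rangle\Big|+\E\Big|\Big\langle h_3(\rho_u),\sum_j\xi_j\otimes\chi_j^{\otimes2}\Big\rangle\Big|\\
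&+CN^2\sum_j\E\big[|\xi_j|_2|\chi_j|_2^3\big].
\end{align*}
The tensors in each sum are orthogonal, because the $\xi_j$ have disjoint supports. With $\delta^2=\theta^2N/\kappa$, (\ref{HS}) bounds the right-hand side by $C(\sqrt\kappa\,\delta^2+\sqrt\kappa\,\delta^3+\kappa\delta^4)$. Since $\sqrt\kappa\,\delta^2=\mathcal S$, this is at most $C\mathcal S$ when $\mathcal S\le1$. Hence $d_{TV}\le C\mathcal S$ in the regular model.

\emph{The case $\mathcal S\to\infty$.} Put $K=\kappa\mathcal S=\theta^4N^2/\mathcal S\le M$. Assumption (H3) holds with $\lambda=2\theta^2\kappa$. Each of
\[
\sqrt K/N,\qquad\theta N^{-1/2},\qquad\theta^2\sqrt{\kappa/K},\qquad\theta^2\kappa/K
\]
is at most $\theta^2\mathcal S^{-1/2}$. We construct a statistic $V$ such that, on $\Omega_0$ and under both hypotheses,
\begin{equation}\label{V}
V=V_0+O_{\mathbb P}(\theta^2\mathcal S^{-1/2}),
\end{equation}
where $V_0$ is either $\mu_2-\mu_1^2$ or $\int_0^1(\rho-\bar\rho)^2dt$.

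This will complete the proof. Under the Heston model, $V_0=0$. Under (\ref{GH}), $V_0/\theta^2$ is at least the infimum, over $\kappa'\geq1$, of the variance of the function $\Xi$ on $[0,\kappa']$. This infimum is almost surely positive, because $\Xi$ is ergodic and is not constant on $[0,1]$. The test that rejects when $V>\theta^2\mathcal S^{-1/4}$ thus has errors that vanish on $\Omega_0$.

If $K\ge N$, take $V=\hat\mu_2(K)-\hat\mu_1(K)^2$. Then (\ref{V}) follows from (\ref{up1}).

If $K<N$, compute $T_i$ with $k=1$ and cutting frequency $N$. Let $H'=\lceil N/K\rceil$ and
\[
y_i=\frac{T_i}{\nu\max\{\hat v_{i-2},1/N\}}-\bar\rho,\qquad V=\frac\Delta{H'}\sum_i\sum_{l=4}^{H'+3}y_iy_{i-l},
\]
where $i$ runs over the indices for which all terms are defined. On $\Omega_0$ we have $\gamma=\nu\sigma$. Hence (\ref{vexp}), (\ref{Texp}) and (\ref{mean}) give $y_i=z_i+d_i+e_i$ on $\Omega_0$, with the following properties. The variable $z_i=\mu^{(i)}-\bar\rho$ is $\F_0$-measurable and $|z_i|\le\theta$. The variable $d_i=O(1)$ is $\F_{s_{i+3}}$-measurable and centered given $\F_{s_{i-1}}$. The remainder is $e_i=O(N^{-1/2})$.

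We expand $V$ accordingly. By (M), the $dd$ term is $O((NH')^{-1/2})=O(\sqrt K/N)$. The two $de$ terms have the same bound, as we see by summing first over the index of $d$. The $dz$ terms, by (M), and the $ez$ terms are $O(\theta N^{-1/2})$. The $ee$ term is $O(1/N)$. By (H3), the $zz$ term differs from $\int_0^1(\rho-\bar\rho)^2dt$ by at most $C\theta^2\sqrt{\kappa/K}$ in $L^1$. This proves (\ref{V}).
\end{proof}

\subsection*{Feedback}

\begin{Lemma}\label{Lscore}
In a regular model with non-degenerate $X(0)$ and $\rho\equiv\bar\rho$, there are functions $A_t$ of the state, Borel jointly in $t\in(0,1]$ and the state, such that $\E A_t(S(t))^2\le CN$ and
\begin{equation}\label{ibp}
\E[(g\,\partial_x\phi)(S(t))]=\E[(gA_t\phi)(S(t))]\qquad\text{for all }\phi\in C_b^\infty .
\end{equation}
\end{Lemma}

\begin{proof}
Let $Y=((\tilde p_j)_{t_j\le t},p(t))$ and $F(s)=((1_{s\le t_j})_{t_j\le t},1)$. Let $\Theta$ be the diagonal matrix with entries $(\omega^2,\dots,\omega^2,0)$. Given the path $X$, the vector $Y$ is normal, with mean and covariance
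\[
\mathsf m=\bar\rho\int_0^tFg(X)\,dZ,\qquad\Sigma=(1-\bar\rho^2)\int_0^tFF^\top g(X)^2\,ds+\Theta .
\]
We have $\Sigma\ge c\Sigma_0$, where $\Sigma_0=\int_0^tFF^\top ds+\Theta$.

Let $I=[(t-1/N)_+,t]$, and define $\mathcal T\psi=\Sigma_0^{-1/2}\int_IF\psi\,ds$ for $\psi\in L^2(I)$. Its operator norm is at most one. We claim that
\begin{equation}\label{trace}
\|\mathcal T\|_{HS}^2=\int_I|\Sigma_0^{-1/2}F|^2ds\le CN .
\end{equation}
Split $I$ into $\lceil N\rceil$ equal intervals, each of length at most $1/M$. The step functions on this partition contribute at most $\lceil N\rceil$ to $\|\mathcal T\|_{HS}^2$. If $\psi$ is orthogonal to them, the last coordinate of $\int F\psi$ vanishes. Then $\Sigma_0\ge\Theta$ gives
\[
|\mathcal T\psi|^2\le\omega^{-2}\sum_{t_j\in I}\langle\psi,1_{[0,t_j]}\rangle^2 .
\]
The projection of $1_{[0,t_j]}$ on this orthogonal complement has squared norm at most $1/M$, and $I$ contains at most $2n/N$ observation times. The complement thus contributes at most $2n/(\omega^2NM)=2N$, which proves (\ref{trace}).

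Now shift the path $X$ in the direction $e(s)=(1-N(t-s))_+$, and put $z=e'-\beta'(X)e$. The derivatives of $\mathsf m$ and $\Sigma$ in this direction are
\[
\dot{\mathsf m}=\bar\rho\int_IF\big(g'(X)e\,dZ+g(X)z\,ds\big),\qquad\dot\Sigma=2(1-\bar\rho^2)\int_IFF^\top(gg')(X)\,e\,ds .
\]
We apply the Girsanov integration by parts formula to $\E[\phi(S(t))|X]$, which is a smooth function of $(X(t),\mathsf m,\Sigma)$. Since $e(t)=1$, this gives
\[
\E[\partial_x\phi(S(t))]=\E[\phi(S(t))(\Gamma_1-\Gamma_2)],\qquad\Gamma_1=e(0)\frac{X(0)-\E X(0)}{\Var X(0)}+\int_Iz\,dZ .
\]
Here $\Gamma_2$ is the score of the normal law of $Y$ in the direction $(\dot{\mathsf m},\dot\Sigma)$. We have $\E\Gamma_1^2\le CN$ and, by (\ref{trace}),
\[
\E\Gamma_2^2=\E|\Sigma^{-1/2}\dot{\mathsf m}|^2+\tfrac12\E\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}^2\le C\Big(\|\mathcal T\|_{HS}^2+\E\int_Iz^2ds\Big)\le CN .
\]
Apply the formula to $g\phi$, and take for $A_t$ a jointly Borel version of $\E[\Gamma_1-\Gamma_2|S(t)]-(g'/g)(X(t))$.
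\end{proof}

We use the following superposition principle \cite[Theorem 2.5]{T16}. Let $\mathcal G_t$ be a diffusion generator on $\mathbb R^d$, with Borel coefficients and a non-negative definite diffusion matrix. Let $(\nu_t)$ be a weakly continuous curve of probability measures on a compact time interval, such that the coefficients are integrable against $\nu_t\,dt$ and $\frac d{dt}\nu_t(\phi)=\nu_t(\mathcal G_t\phi)$ in the weak sense for $\phi\in C_c^\infty$. Then the martingale problem for $\mathcal G_t$ has a solution with continuous paths and marginals $\nu_t$.

\begin{proof}[Proof of Theorem \ref{Thide}]
Let $\nu_t$ be the product of $\pi$ and the law of $S(t)$ under $\rho\equiv\bar\rho$. On the state $(S,\xi)$ define
\[
\mathcal G_t=\mathcal L^{\bar\rho}+\theta\big(\xi\,g\,\partial_x\partial_p-\tau(\xi)\,gA_t\,\partial_p\partial_\xi\big)+\Lambda\big(\tau(\xi)\,\partial_\xi^2-\xi\,\partial_\xi\big),\qquad\Lambda=\frac{\theta^2A_t^2\max\tau}{2(1-r^2)} .
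\]
Outside $[x_-,x_+]$ the coefficients are evaluated at the nearest endpoint. With $\rho=\bar\rho+\theta\xi$, the diffusion matrix in the variables $(p,x,\xi)$ is
\[
\begin{pmatrix}g^2&g\rho&-\theta\tau gA_t\\ g\rho&1&0\\ -\theta\tau gA_t&0&2\Lambda\tau\end{pmatrix}.
\]
It is non-negative definite, because $2\Lambda\tau\ge(\theta\tau A_t)^2/(1-\rho^2)$. The coefficients are integrable by Lemma \ref{Lscore}.

The last bracket in $\mathcal G_t$ integrates to zero under $\nu_t$, because $\pi$ is invariant and $\Lambda$ does not depend on $\xi$. The first bracket also integrates to zero, since (\ref{stein}) and (\ref{ibp}) give
\[
\nu_t(\xi\,g\,\partial_x\partial_p\phi)=\nu_t(\tau g\,\partial_x\partial_p\partial_\xi\phi)=\nu_t(\tau gA_t\,\partial_p\partial_\xi\phi).
\]
Thus $\frac d{dt}\nu_t(\phi)=\nu_t(\mathcal L^{\bar\rho}\phi)=\nu_t(\mathcal G_t\phi)$ between observation times.

On each $[t_j,t_{j+1}]$ the superposition principle provides a solution with marginals $\nu_t$, where the left limit is used at $t_{j+1}$. At $t_{j+1}$ we append $p(t_{j+1})+\omega\zeta_{j+1}$ with a new independent normal variable, which restores the marginal $\nu_{t_{j+1}}$. We disintegrate each solution with respect to its initial point, and concatenate.

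The resulting process satisfies (H2), and has marginal $\nu_t$ at every time. In particular $\xi(t)$ has law $\pi$, and the case $t=1$ gives assertion 3. By L\'evy's theorem, $W=\int dp/g(X)$ and $Z=X-X(0)-\int\beta(X)\,dt$ are Brownian motions with correlation $\rho$, so (\ref{reg}) holds. Assertion 1 follows from the form of $\mathcal G_t$, on an enlarged space if necessary, and from Lemma \ref{Lscore}. Since $\xi$ is bounded, It\^o's formula gives
\[
\E(\xi(t)-\xi(s))^2\le C\int_s^t\E\Lambda(u)\,du\le C\theta^2N(t-s).
\]
This completes assertion 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tadapt}]
The upper bound follows from (\ref{up2}) and $|\mu_k|\le1$. For the lower bound, apply Theorem \ref{Thide} with $\bar\rho=r/2$ and $\theta^2=c\min\{1,\sqrt{\lambda/N}\}$. For small $c$ we have $\theta\le r/4$, and both that model and the model with $\rho\equiv\bar\rho$ belong to $\mathcal A(\lambda)$. The law $\pi$ is centered and non-degenerate, and $x^k$ is strongly convex on $[r/4,3r/4]$. Hence $\E\mu_k-\bar\rho^k\ge c'\theta^2$ in the model with feedback. An integrable estimator has the same mean in both models, so the sum of its two risks is at least $c'\theta^2$.
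\end{proof}

\begin{proof}[Proof of Corollary \ref{Cocc}]
A uniformly consistent estimator of the occupation law gives one of each $\mu_k$. Conversely, suppose that each $\mu_k$ has a uniformly consistent estimator $\hat\mu_k$. Choose a law $\nu$ on $[-1,1]$ that minimizes
\[
\sum_k2^{-k}\min\Big\{1,\Big|\hat\mu_k-\int x^kd\nu\Big|\Big\}
\]
up to $1/n$, over a countable dense set of laws. The corresponding moment metric and the Wasserstein distance induce the same compact topology, so $\nu$ is uniformly consistent.

It remains to apply Theorems \ref{Texo} and \ref{Tadapt}, and Proposition \ref{Pup} for $k=1$, with $K=M$ in the exogenous case. The condition $\lambda=o(N^{k/(k-1)})$ holds for all $k\ge2$ exactly when $\limsup_n\log\lambda/\log N\le1$.
\end{proof}

\end{document}
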